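\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\proj}{\operatorname{proj}}

\title{Model-Free Stabilization of Age-Structured Chemostats from Logarithmically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampled-data stabilization of an equilibrium age profile in a chemostat without substrate dynamics. The birth and loss rates may depend on the dilution rate in an unknown, age-dependent way. We assume that this dependence is smooth, and that the Malthusian growth rate has a negative derivative and vanishes inside the admissible input range. We give one bounded output feedback that yields a global exponential stability estimate for every such plant and every constant measurement delay. The feedback is time-varying, uses neither the model nor the equilibrium dilution rate, and takes $O(\log t)$ exact samples from a given time grid up to time $t$. This order is optimal: for constant vital rates and measured total biomass, even a controller that knows the model needs that order of samples in the worst case. A periodic version of the feedback, whose period must exceed a plant-dependent threshold, gives input-to-state stability for small disturbances.
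\end{abstract}

\section{Introduction}

The McKendrick--von Foerster equation describes a population through its distribution over ages. Its basic qualitative property is the strong ergodic theorem: under constant conditions, the population approaches a fixed age profile and grows or decays at a fixed rate \cite{I88}. In a chemostat, this rate is zero for just one value $D^*$ of the dilution rate, and even then the population size depends on the initial state. Feedback is therefore needed to reach a prescribed equilibrium.

Karafyllis, Malisoff, and Krstic \cite[Theorem 1]{KMK15} obtained a global exponential stability estimate with a bounded feedback that samples a scalar output with any period $T>0$. Their feedback contains $D^*$. They observed that a wrong value of $D^*$ causes a steady-state offset, and they left its adaptive removal, as well as input-to-state stability under sampling, as open problems. Karafyllis and Krstic \cite{KK17} dispensed with $D^*$ by measuring the output and adjusting the input continuously \cite[Theorem 2.1]{KK17}, but their sampled-data result \cite[Theorem 2.4]{KK17} still requires it.

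Later work covers tracking \cite{SKK18}, self-competition \cite{KSS21}, actuator dynamics \cite{HKKD24}, and predator-prey systems \cite{V24}. See also \cite{KKBV26} for practical stability under errors in the Lotka--Sharpe parameters, and \cite{KTK26} for substrate dynamics under constant dilution. In these works, dilution removes all ages at the same rate. For the model of \cite{KMK15,KK17}, this means that the input only rescales the age profile, and the proofs depend on that fact. It fails in general when removal is selective in age, as in harvesting \cite{A00}, or when the input affects fertility.

In this paper, we prove the stability estimate of \cite{KMK15} for a larger class of plants, with less prior information and fewer measurements. Theorem \ref{th1} has the following features.
\begin{itemize}
\item[(a)] The feedback depends only on the input bounds, the output set point, the grid step $T$, and an arbitrary initial guess of $D^*$. The error in that guess counts as part of the initial error.
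\item[(b)] The input may enter the birth and loss rates in any smooth, age-dependent way for which the growth rate has a negative derivative and a zero inside the input range. The measurement may have any unknown constant delay.
\item[(c)] At most $5+13\ln(1+t/T)$ exact samples are taken up to time $t$, in place of about $t/T$. The feedback is time-varying.
\end{itemize}
Theorem \ref{th2} gives input-to-state stability for small disturbances, using a periodic version of the feedback with a sufficiently long period. Theorem \ref{th3} shows that the order $\ln t$ in (c) cannot be lowered, even for the constant-rate case of the model in \cite{KMK15} and with full knowledge of that model.

Several ideas in the design are borrowed. Long sampling intervals that let transients die out were used to regulate stable linear plants in \cite{A80,OT03}, and universal low-gain regulators for such plants appear in \cite{LT97,KLT09}. Running a numerical method on a plant, with a waiting time between evaluations, is familiar from extremum seeking \cite{TP01}. Our numerical method is a safeguarded form of Steffensen's iteration \cite{S33}. Here the plant is not asymptotically stable under any constant input, so errors accumulate while the controller waits. We show that quadratic convergence outruns geometrically growing waiting times, for the estimate of $D^*$ and for the population size together.

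\subsection*{Definitions and Notation}
We write $\|\cdot\|_\infty$ for the essential supremum norm on $[0,A]$, and $\mathcal X$ for the set of measurable $f:[0,A]\to(0,\infty)$ with $\|\ln f\|_\infty<\infty$. The profile at time $t$ is $f_t=f(t,\cdot)$. For a compact interval $J$, the point of $J$ nearest to $z$ is $\proj_J(z)$. We set $\sat_\rho=\proj_{[-\rho,\rho]}$ and $z_+=\max\{z,0\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Every nondecreasing $\kappa_0:[0,\infty)\to[0,\infty)$ with $\kappa_0(0^+)=0$ has a majorant in $\mathcal K_\infty$, namely $s\mapsto s+\int_1^2\kappa_0(sz)\dd z$.

\section{Main Results for the Controlled Model}

\subsection{Statement of Problem and Theorems}
Fix $0<D_{\min}<D_{\max}$ and a set point $y^*>0$, and let $I=[D_{\min},D_{\max}]$. The plant is
\begin{align}
\frac{\partial f}{\partial t}(t,a)+\frac{\partial f}{\partial a}(t,a)&=-\mu(a,D(t))f(t,a),\qquad a\in(0,A),\label{pde}\\
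f(t,0)&=\int_0^Ak(a,D(t))f(t,a)\dd a,\label{bc}\\
y(t)&=\int_0^Ap(a)f(t,a)\dd a,\label{out}
\end{align}
with input $D(t)\in I$ and initial profile $f_0\in\mathcal X$. Solutions are understood along characteristics. The function $k$ is the birth modulus, and $\mu$ is the total loss rate, including removal by dilution. The model of \cite{KMK15} is the case
\begin{equation}\label{classical}
\mu(a,D)=\mu_0(a)+D,\qquad k(a,D)=k_0(a).
\end{equation}

\begin{assumption}\label{as}
The functions $\mu,k:[0,A]\times I\to[0,\infty)$ are continuous, together with their first two derivatives in $D$. The function $p:[0,A]\to[0,\infty)$ is continuous. Neither $p$ nor any $k(\cdot,D)$ is the zero function. The growth rate $\lambda(D)$, defined as the real solution of the Lotka--Sharpe equation
\begin{equation}\label{LS}
\int_0^Ak(a,D)\exp\left(-\lambda(D)a-\int_0^a\mu(s,D)\dd s\right)\dd a=1,
\end{equation}
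satisfies $\lambda'<0$ on $I$, and $\lambda(D^*)=0$ for some $D^*\in(D_{\min},D_{\max})$.
\end{assumption}

The implicit function theorem shows that $\lambda$ is of class $C^2$. Let
\begin{equation}
N_D(a)=M_D\exp\left(-\lambda(D)a-\int_0^a\mu(s,D)\dd s\right),
\end{equation}
with $M_D>0$ chosen so that $\int_0^Ap(a)N_D(a)\dd a=y^*$. The target equilibrium is $f^*=N_{D^*}$. As in \cite{KMK15}, the error is measured by
\begin{equation}
w(t)=\|\ln(f_t/f^*)\|_\infty .
\end{equation}
A sample taken at time $t$ returns the \emph{reading} $\ln(y(t-d)/y^*)$, where $d\ge0$ is an unknown delay and $y(s)=y(0)$ for $s<0$. Note that $|\ln(y(t)/y^*)|\le w(t)$ for all $t\ge0$.

Let $T>0$. A \emph{schedule} is a sequence of integers $(\ell_n)_{n\ge0}$ with
\begin{equation}\label{sched}
3\le\ell_n\le\ell_{n+1}\le\tfrac32\ell_n .
\end{equation}
Given a schedule, set
\[
L_n=\ell_nT,\qquad \rho_n=1/\ln\ell_n\in(0,1),\qquad t_0=0,\qquad t_{n+1}=t_n+7L_n ,
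\]
and let $\theta=(D_{\max}-D_{\min})/2$. The $n$th \emph{cycle} $[t_n,t_{n+1})$ consists of seven slots of length $L_n$. The controller enters it with an estimate $q_n\in I$ of $D^*$, where $q_0$ is arbitrary. Write $q=q_n$, $L=L_n$, and $\rho=\rho_n$, and let $x_j$ be the reading at time $t_n+jL$ for $j=1,\dots,5$.

\medskip\noindent\underline{Feedback law, for one cycle:}
\begin{enumerate}
\item Apply $D=q$ in slots 1 and 2. Set
\begin{equation}\label{c1}
r=\frac{x_2-x_1}{L},\qquad \delta=\min\left\{\theta\rho^2,\ |r|+\frac{|x_2|}{L}\right\}.
\end{equation}
Let $q'=q+\delta$ if $q\le D_{\min}+\theta$, and $q'=q-\delta$ otherwise.
\item Apply $D=q'$ in slots 3 and 4. Set $r'=(x_4-x_3)/L$ and
\begin{equation}\label{c2}
b=\proj_{[\rho,1/\rho]}\left(\frac{r-r'}{q'-q}\right),\qquad q^+=\proj_I\big(q+\sat_\rho(r/b)\big),
\end{equation}
with the convention that $b=1$ if $\delta=0$.
\item Apply $D=q^+$ in slot 5. Set
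\begin{equation}\label{c3}
q^\sharp=\proj_I\big(q^++\sat_\rho(x_5/(bL))\big).
\end{equation}
\item Apply $D=q^\sharp$ in slot 6 and $D=q^+$ in slot 7. Set $q_{n+1}=q^+$.
\end{enumerate}
All inputs lie in $I$, and all samples and input changes occur at multiples of $T$. We call the five intervals formed by slots 1--2, 3--4, 5, 6, and 7 the \emph{holds} of the cycle. Our main result is the following.

\begin{theorem}\label{th1}
Let Assumption \ref{as} hold. There is a constant $\sigma>0$, and for each $T>0$ and $d\ge0$ there is an integer $\ell_*\ge3$, with the following property. For each schedule with $\sup_n\ell_n\ge\ell_*$, there is $\kappa\in\mathcal K_\infty$ such that for all $f_0\in\mathcal X$ and $q_0\in I$, the closed-loop solution satisfies
\begin{equation}\label{main}
w(t)+|D(t)-D^*|\le e^{-\sigma t}\,\kappa\big(w(0)+|q_0-D^*|\big)\quad\text{for all }t\ge0.
\end{equation}
In particular, the one feedback given by
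\begin{equation}\label{geo}
\ell_0=3,\qquad\ell_{n+1}=\lfloor3\ell_n/2\rfloor
\end{equation}
achieves \eqref{main} for every plant satisfying Assumption \ref{as} and every delay $d\ge0$. It takes at most $5+13\ln(1+t/T)$ samples in $[0,t]$.
\end{theorem}

By \emph{disturbances of size $\nu$}, we mean that a measurable function $\omega(t,a)$ with $|\omega|\le\nu$ is added to $\mu$ in \eqref{pde}, and that each reading has an error of modulus at most $\nu$.

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1}, use a constant schedule $\ell_n\equiv\ell\ge\ell_*$. There are constants $\sigma_1,c>0$ and a function $\kappa\in\mathcal K_\infty$ such that for all $f_0\in\mathcal X$, all $q_0\in I$, and all disturbances of size $\nu\le(\ln\ell)^{-5}$,
\begin{equation}\label{iss}
w(t)+|D(t)-D^*|\le e^{-\sigma_1t}\,\kappa\big(w(0)+|q_0-D^*|\big)+c\nu\quad\text{for all }t\ge0 .
\end{equation}
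\end{theorem}

For the lower bound, a \emph{sampling controller} is any deterministic rule that selects a measurable input with values in $I$ and finitely or infinitely many times $\tau_1<\tau_2<\cdots$ in $\{0,T,2T,\dots\}$. For each $i\ge0$, the time $\tau_{i+1}$ and the input before that time must be determined by $y(\tau_1),\dots,y(\tau_i)$. We put $\tau_{i+1}=\infty$ if no further sample is taken. The rule may use complete knowledge of the plant.

\begin{theorem}\label{th3}
Let Assumption \ref{as} hold for the plant \eqref{classical} with $\mu_0$ and $k_0$ constant, $p\equiv1$, and $d=0$. Suppose that a sampling controller achieves $w(t)\le e^{-\sigma t}\kappa(w(0))$ for some $\sigma>0$ and $\kappa\in\mathcal K_\infty$, for all $t\ge0$ and all smooth positive $f_0$ that satisfy \eqref{bc}. Then there is $c>0$ such that, along the solution starting from $f^*$, the controller takes at least $c\ln(t/T)-1$ samples in $[0,t]$ for every $t\ge T$.
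\end{theorem}

\subsection{Discussion of the Theorems}
For the plant \eqref{classical} we have $\lambda(D)=D^*-D$, so the hypotheses of \cite[Theorem 1]{KMK15} imply Assumption \ref{as}. If $D^*$ is known, the choice $q_0=D^*$ in \eqref{main} gives the estimate of that theorem, with a different feedback. If it is unknown, a term such as $|q_0-D^*|$ is unavoidable. Indeed, two plants with different values of $D^*$, each started at its own equilibrium, receive the same input on $[0,T)$, so one of them leaves its equilibrium.

Age-selective removal corresponds to $\mu(a,D)=\mu_0(a)+\chi(a)D$ and $k(a,D)=k_0(a)$, with $\chi\ge0$ continuous. Differentiating \eqref{LS} shows that $\lambda'<0$ exactly when $\int_0^Ak_0(a)\int_0^a\chi(s)\dd s\dd a>0$. This only says that removal acts on some individuals before they finish reproducing. The feedback $\proj_I(D^*+T^{-1}\ln(y(iT)/y^*))$ of \cite{KMK15} can fail in this class even if $D^*$ is known. For a constant $\chi>2$ and small $x$, it maps the profile $e^xf^*$ to $e^{(1-\chi)x}f^*$ in one period.

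In our feedback, $r$ and $r'$ estimate $\lambda(q)$ and $\lambda(q')$, the number $b$ estimates $-\lambda'(q)$, and $q^+$ is the resulting Steffensen update. The pulse $q^\sharp$ corrects the population size. Each change of input also deforms the age profile, which shifts the logarithm of the size by an unknown amount of first order. Slot 7 returns to $q^+$ so that the two shifts caused by the pulse cancel to first order. The size error is then squared in each cycle, up to an exponentially small transient, while the cycle length grows by a factor of at most $3/2<2$. This gives exponential decay in time.

The two schedules serve different purposes. Schedule \eqref{geo} needs no information about the plant, but its estimate is counted from time zero, and we claim no robustness to persistent disturbances for it. A constant schedule gives a periodic and robust controller, but choosing it requires an upper bound on $\ell_*$. Our constants are conservative in both cases.

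\section{Background: Age-Structured Models with Constant Input}\label{bg}
Assumption \ref{as} is in force from now on. For $D\in I$, define two probability densities on $[0,A]$ by
\[
G_D(a)=\frac{k(a,D)N_D(a)}{N_D(0)},\qquad \varphi_D(a)=\frac{\int_a^AG_D(s)\dd s}{\int_0^AsG_D(s)\dd s}.
\]
We use the classical reduction to a renewal equation, as in \cite{KMK15,KK17}. Under the constant input $D$, the solution of \eqref{pde}--\eqref{bc} is
\begin{equation}\label{rep}
f(t,a)=e^{\lambda(D)t}N_D(a)v(t-a),
\end{equation}
where $v(-a)=f_0(a)/N_D(a)$ for $a\in[0,A]$, and
\begin{equation}\label{ren}
v(t)=\int_0^AG_D(a)v(t-a)\dd a\quad\text{for }t>0 .
\end{equation}
This Volterra equation has a unique locally bounded solution for bounded initial data. It preserves order and has the constants as solutions, so $v$ stays between the essential infimum and supremum of its initial data. Proceeding hold by hold, we see that the closed-loop solution exists, is unique, and stays in $\mathcal X$.

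For every solution $v$ of \eqref{ren}, the number
\begin{equation}\label{cons}
\Pi(v)=\int_0^A\varphi_D(a)v(t-a)\dd a
\end{equation}
is independent of $t\ge0$. Indeed, the right side is Lipschitz in $t$, and its derivative is almost everywhere $\varphi_D(0)\big(v(t)-\int_0^AG_D(a)v(t-a)\dd a\big)=0$. Hence the logarithm of the total reproductive value,
\[
P_D(f)=\ln\int_0^A\varphi_D(a)\frac{f(a)}{N_D(a)}\dd a,
\]
satisfies
\begin{equation}\label{lin}
P_D(f_t)=P_D(f_0)+\lambda(D)t
\end{equation}
under the constant input $D$.

Set $\beta=-\lambda'(D^*)$. By smoothness and compactness, there are positive constants $\beta_1,\beta_2,C$ such that
\begin{equation}\label{lip}
\beta_1\le-\lambda'\le\beta_2,\quad|\lambda''|\le C,\quad
\|\ln(N_D/N_{D'})\|_\infty+\|\varphi_D-\varphi_{D'}\|_\infty\le C|D-D'|
\end{equation}
for all $D,D'\in I$. The effect of switching from $D$ to $D'$ is described by $h(D,D')=P_{D'}(N_D)$.

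\begin{lemma}\label{switch}
There is a constant $C_0$ such that for all $D,D'\in I$,
\[
|h(D,D')|\le C_0|D-D'|\quad\text{and}\quad|h(D,D')+h(D',D)|\le C_0|D-D'|^2 .
\]
\end{lemma}
\begin{proof}
Let $\psi=\ln(N_D/N_{D'})$. Then $h(D,D')=\ln\int\varphi_{D'}e^\psi$ and $h(D',D)=\ln\int\varphi_De^{-\psi}$, so $|h(D,D')|\le\|\psi\|_\infty$. For a probability density $\varphi$, the second derivative of $s\mapsto\ln\int\varphi e^{s\psi}$ is a variance of $\psi$, so it lies in $[0,\|\psi\|_\infty^2]$. Taylor's formula gives
\[
|h(D,D')+h(D',D)|\le\left|\int_0^A(\varphi_{D'}-\varphi_D)\psi\dd a\right|+\|\psi\|_\infty^2 .
\]
Now use \eqref{lip}.
\end{proof}

We also need a version of the strong ergodic theorem that is uniform in the input and in the initial profile. Appendix \ref{appA} proves it by Doeblin's minorization argument; see \cite{BCG20} for this method in population models.

\begin{lemma}\label{erg}
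There are constants $K,\gamma,T_0>0$ such that for every constant input $D\in I$ and every $f_0\in\mathcal X$,
\begin{align}
w(t)&\le w(0)+K(1+t)|D-D^*|&&\text{for }t\ge0,\label{growth}\\
\|\ln(f_t/N_D)-P_D(f_t)\|_\infty&\le Ke^{-\gamma t}\min\{1,\,w(0)+|D-D^*|\}&&\text{for }t\ge T_0.\label{ergodic}
\end{align}
\end{lemma}

\section{Key Lemma}
The next lemma describes one cycle of the closed loop, in terms of
\[
\xi_n=q_n-D^*,\qquad W_n=w(t_n)/L_n,\qquad E_n=|\xi_n|+W_n .
\]

\begin{lemma}\label{key}
There are constants $\bar\ell\ge3$ and $C_1\ge1$, depending only on the plant, $T$, and $d$, with the following property. Suppose that $\ell_n\ge\bar\ell$ and that the disturbances have size $\nu\in[0,\rho_n^5]$. Then, for any $f_{t_n}\in\mathcal X$ and $q_n\in I$,
\begin{align}
w(t)+|D(t)-D^*|&\le C_1L_n\rho_n^{-2}(E_n+\nu)\quad\text{for }t\in[t_n,t_{n+1}],\label{K0}\\
|\xi_{n+1}|&\le(|\xi_n|-\rho_n)_++C_1\rho_n^2,\label{K1}\\
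W_{n+1}&\le(W_n-\beta\rho_n)_++C_1(|\xi_n|+\rho_n^2).\label{K2}
\end{align}
If in addition $E_n\le\rho_n^{3/2}$, then
\begin{equation}\label{K3}
E_{n+1}\le C_1E_n^2+C_1\rho_n^{-3}\big(e^{-\gamma L_n/2}E_n+\nu\big).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{appB}. Inequalities \eqref{K1} and \eqref{K2} bring every solution into the region where the quadratic estimate \eqref{K3} applies.

\section{Proofs of Theorems \ref{th1} and \ref{th2}}
Let $C_2=C_1(2C_1+1)$. Choose an integer $\ell_*\ge\bar\ell$ such that for all $\ell\ge\ell_*$, the numbers $\rho=1/\ln\ell$ and $L=\ell T$ satisfy
\begin{equation}\label{choice}
\begin{gathered}
C_2\rho\le\tfrac12\min\{1,\beta\},\qquad 4C_2\rho^2\le\rho^{3/2}\le\frac1{6C_1},\\
2C_1\rho^{-3}e^{-\gamma L/2}\le e^{-\gamma L/4}\le\tfrac12 .
\end{gathered}
\end{equation}
Fix a schedule with $\ell_n\ge\ell_*$ for all $n\ge n_0$. Let $H\ge0$, and consider all solutions with $w(0)+|\xi_0|\le H$. We use two claims, which are proved in Appendix \ref{appC}.

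\begin{claim}\label{cl1}
Without disturbances, for each $n$ there is a constant $K_n$, independent of $H$ and of the solution, such that $w(t)+|D(t)-D^*|\le K_nH$ on $[0,t_n]$.
\end{claim}

\begin{claim}\label{cl2}
Let $B,c>0$. Suppose that $0\le a_{n+1}\le(a_n-c\rho_n)_++B\rho_n^2$ and $B\rho_n\le c/2$ for all $n\ge m$. Then $a_n\le2B\rho_n^2$ for all $n\ge m'$, where $m'$ depends only on the schedule, $m$, $c$, and an upper bound for $a_m$.
\end{claim}

We first prove Theorem \ref{th1}, where $\nu=0$. By \eqref{K1}, Claim \ref{cl2}, and $|\xi_{n_0}|\le2\theta$, there is an index $n_1\ge n_0$, independent of the solution, such that $|\xi_n|\le2C_1\rho_n^2$ for $n\ge n_1$. For these $n$, \eqref{K2} gives
\[
W_{n+1}\le(W_n-\beta\rho_n)_++C_2\rho_n^2 .
\]
Claim \ref{cl1} bounds $W_{n_1}$ in terms of $H$. A second use of Claim \ref{cl2} gives $n_2=n_2(H)\ge n_1$ such that
\[
E_n\le4C_2\rho_n^2\le\rho_n^{3/2}\quad\text{for all }n\ge n_2 .
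\]
Set $U_n=2C_1E_n$. By \eqref{K3} and \eqref{choice}, for $n\ge n_2$ we have
\begin{equation}\label{rec}
U_n\le\tfrac13\quad\text{and}\quad U_{n+1}\le U_n\max\{U_n,e^{-\gamma L_n/4}\}+2C_1^2\rho_n^{-3}\nu ,
\end{equation}
where we display the term in $\nu$ for later use.

As long as $U_n>e^{-\gamma L_n/4}$, we get $U_{n+1}\le U_n^2$, and so $U_{n_2+j}\le\exp(-2^j)$. On the other hand, $L_{n_2+j}\le(3/2)^jL_{n_2}$. Hence
\begin{equation}\label{caught}
U_n\le e^{-\gamma L_n/4}
\end{equation}
holds at some index $n_3\ge n_2$ that is bounded in terms of $H$. Whenever \eqref{caught} holds with $n\ge n_2$, we have
\[
U_{n+1}\le e^{-\gamma L_n/4}U_n\le e^{-\gamma L_n/2}\le e^{-\gamma L_{n+1}/4}.
\]
Since $t_{n+1}-t_n=7L_n$, induction gives both $U_n\le e^{-\gamma(t_n-t_{n_3})/28}$ and $U_n\le e^{-\gamma(t_{n+1}-t_n)/28}$ for all $n\ge n_3$. Taking the geometric mean yields
\[
U_n\le e^{-\gamma(t_{n+1}-t_{n_3})/56}.
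\]
We insert this in \eqref{K0}, use $L_n\rho_n^{-2}\le L_n\ell_n\le t_{n+1}^2/T$, and apply Claim \ref{cl1} on $[0,t_{n_3}]$. This gives a finite constant $Q(H)$ such that
\begin{equation}\label{attr}
w(t)+|D(t)-D^*|\le Q(H)e^{-\gamma t/60}\quad\text{for all }t\ge0 .
\end{equation}

Let $\sigma=\gamma/64$. Let $\kappa_0(H)$ be the supremum of $e^{\sigma t}(w(t)+|D(t)-D^*|)$ over all $t\ge0$ and all solutions with $w(0)+|\xi_0|\le H$. This function is nondecreasing, and it is finite by \eqref{attr}. For $H\le1$ and any $n$,
\[
\kappa_0(H)\le\max\big\{e^{\sigma t_n}K_nH,\ Q(1)e^{-(\gamma/60-\sigma)t_n}\big\}.
\]
Letting $H\to0$ and then $n\to\infty$ gives $\kappa_0(0^+)=0$. Any majorant $\kappa\in\mathcal K_\infty$ of $\kappa_0$ therefore satisfies \eqref{main}.

For the schedule \eqref{geo}, we have $\ell_{n+1}-1\ge\frac32(\ell_n-1)$, so $\ell_n\ge2(3/2)^n$. Thus $\sup_n\ell_n=\infty$ and $t_n\ge28T((3/2)^n-1)$. If $t\in[t_n,t_{n+1})$, then the number of samples in $[0,t]$ is at most $5(n+1)\le5+5\ln(1+t/T)/\ln(3/2)$. Since $5/\ln(3/2)<13$, Theorem \ref{th1} follows.

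\medskip
For Theorem \ref{th2}, the numbers $L_n=L$ and $\rho_n=\rho$ are constant, $\nu\le\rho^5<1$, and Lemma \ref{key} applies to every cycle. Iterating \eqref{K0} gives constants $K_n'$, which we take nondecreasing in $n$, with $U_n\le K_n'(H+\nu)$. With this bound in place of Claim \ref{cl1}, the argument above gives \eqref{rec} for $n\ge n_2(H)$. We may take $n_2$ nondecreasing in $H$ and independent of the disturbances. The maximum in \eqref{rec} is at most $1/2$, so
\[
U_n\le2^{-n}F(H)(H+\nu)+4C_1^2\rho^{-3}\nu\quad\text{for all }n\ge0,
\]
where $F(H)=2^{n_2(H)}K'_{n_2(H)}$. Considering $H\le1$ and $H>1$ separately gives $F(H)\nu\le F(1)\nu+F(H)H$. Therefore
\[
U_n\le2^{1-n}F(H)H+\big(F(1)+4C_1^2\rho^{-3}\big)\nu .
\]
The function $F(H)H$ has a majorant in $\mathcal K_\infty$. Now \eqref{K0} gives \eqref{iss} with $\sigma_1=(\ln2)/(7L)$. This proves Theorem \ref{th2}.

\section{Proof of Theorem \ref{th3}}
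We construct a perturbation of $f^*$ that is invisible at the first $i$ sampling times but leaves a lasting error. Let $\alpha=\mu_0+D^*$. For this plant,
\begin{equation}\label{Gstar}
G_{D^*}(a)=k_0e^{-\alpha a}=f^*(a)/y^* .
\end{equation}
Let $\mathcal V$ be the space of smooth real functions on $[-A,\infty)$ that solve \eqref{ren} with $D=D^*$, with the norm $\|v\|=\max_{[-A,0]}|v|$. The following claim is proved in Appendix \ref{appD}.

\begin{claim}\label{cl3}
There is $c_0>0$ with the following property. Let $i\ge0$, let $\tau_1<\dots<\tau_i$ lie in $\{0,T,2T,\dots\}$, and set $S_i=T+\tau_1+\dots+\tau_i$. Then some $v\in\mathcal V$ satisfies
\[
\|v\|\le\tfrac12,\qquad v(\tau_1)=\dots=v(\tau_i)=0,\qquad\Pi(v)\ge\tfrac14e^{-c_0S_i}.
\]
\end{claim}

Run the controller from $f_0=f^*$. The solution is $f_t=\exp(-\int_0^t(D(s)-D^*)\dd s)f^*$, and the assumed estimate forces $w\equiv0$. Hence $D=D^*$ almost everywhere, and every sample equals $y^*$. Let $\tau_1<\tau_2<\cdots$ be the sampling times of this run.

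Suppose that $\tau_1,\dots,\tau_i$ are finite, and take $v$ from Claim \ref{cl3}. The profile $f_0(a)=f^*(a)(1+v(-a))$ is smooth and positive, satisfies \eqref{bc}, and has $w(0)\le\ln2$. Under the input $D^*$, its solution is $f^*(a)(1+v(t-a))$. By \eqref{ren} and \eqref{Gstar}, its output is $y^*(1+v(t))$, which equals $y^*$ at $\tau_1,\dots,\tau_i$. By induction over the samples, the controller started from this $f_0$ acts as in the equilibrium run until time $\tau_{i+1}$.

For finite $t\le\tau_{i+1}$, \eqref{cons} gives $\max_av(t-a)\ge\Pi(v)$. Since $\Pi(v)\le1/2$, we obtain
\[
\tfrac18e^{-c_0S_i}\le\ln(1+\Pi(v))\le w(t)\le e^{-\sigma t}\kappa(\ln2).
\]
It follows that $\tau_{i+1}$ is finite. Since $S_i\ge T$, it also follows that $\tau_{i+1}\le c_1S_i$ for a constant $c_1>0$ independent of $i$. Thus $S_{i+1}\le(1+c_1)S_i$, and so $\tau_i\le S_i\le T(1+c_1)^i$ for all $i\ge1$. This proves Theorem \ref{th3}, with $c=1/\ln(1+c_1)$.

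\section{Conclusions}
Under Assumption \ref{as}, a single bounded sampled-data feedback gives a global exponential stability estimate without knowledge of the vital rates, the equilibrium dilution rate, or the measurement delay. It uses logarithmically many samples, and this order is necessary already for constant vital rates. A periodic version with a long enough period tolerates small persistent disturbances. We have not determined the best constant in front of $\ln t$, nor whether one controller can be both independent of the plant and input-to-state stabilizing on the whole class. Substrate dynamics and density dependence are outside our results, because the proof uses linearity of the plant under constant inputs.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}
\section*{Appendices}

\section{Proof of Lemma \ref{erg}}\label{appA}
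Let $V=\|\ln(f_0/N_D)\|_\infty$. By \eqref{lip}, $V\le w(0)+C|D-D^*|$. The function $v$ in \eqref{rep} stays in $[e^{-V},e^V]$, so $w(t)\le V+|\lambda(D)|t+C|D-D^*|$. This gives \eqref{growth}.

We next find constants $B\ge1$, $\eta\in(0,1)$, and an integer $m$, all independent of $D$, such that every nonnegative solution $v$ of \eqref{ren} satisfies
\begin{equation}\label{two}
v(t)\le B\,\Pi(v)\ \text{ for }t\ge A,\qquad v(t)\ge\eta\,\Pi(v)\ \text{ for }t\ge mA .
\end{equation}
Let $\bar G=\max_{a,D}G_D(a)\ge1/A$ and $a_0=1/(2\bar G)$. Then $\int_a^AG_D\ge1/2$ for $a\le a_0$, and $a_0/2\le\int_0^AsG_D(s)\dd s\le A$. Hence $\varphi_D\ge1/(2A)$ on $[0,a_0]$, and $\varphi_D\le2/a_0$ everywhere. By \eqref{cons}, $\int_{t-a_0}^tv\le2A\,\Pi(v)$ for all $t\ge0$. For $t\ge A$, we cover $[t-A,t]$ by $\lceil A/a_0\rceil$ such intervals and use \eqref{ren}. This gives the upper bound in \eqref{two}.

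Since $\max_aG_D(a)\ge1/A$, uniform continuity gives $a_1\in(0,A)$, independent of $D$, such that $G_D\ge1/(2A)$ on some interval of length $a_1$. Fix $m$ with $ma_1>A$. The $m$-fold convolution of the indicator of $[0,a_1]$ is continuous, and positive on $(0,ma_1)$. Extend $G_D$ by zero outside $[0,A]$. Its convolution power then satisfies $G_D^{*m}\ge g$ on some interval $[a_2,a_2+A]\subset[0,mA]$, with $g>0$ independent of $D$. For $t\ge mA$, iterating \eqref{ren} gives
\[
v(t)=\int_0^{mA}G_D^{*m}(a)v(t-a)\dd a\ge g\int_0^Av(t-a_2-a)\dd a\ge\frac{ga_0}{2}\,\Pi(v).
\]
This proves \eqref{two}, with $\eta=\min\{1,ga_0\}/2$.

Return to the solution $v$ in \eqref{rep}. Write $\Pi=\Pi(v)$, and consider the nonincreasing function $\Theta(s)=\operatorname{ess\,sup}_{t\ge s-A}|v(t)-\Pi|$. The two functions $\Theta(s)\pm(v(s+\cdot)-\Pi)$ are nonnegative solutions of \eqref{ren} with conserved value $\Theta(s)$. The lower bound in \eqref{two} therefore gives
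\[
\Theta(s+(m+1)A)\le(1-\eta)\Theta(s)\quad\text{for all }s\ge0 .
\]
The upper bound, applied to $v-e^{-V}$, together with $\Pi\le e^V$, gives
\[
\Theta(2A)\le B(\Pi-e^{-V})\le B\,\Pi\,(1-e^{-2V})\le2B\,\Pi\min\{1,V\}.
\]
Hence $\Theta(t)\le B'e^{-\gamma t}\,\Pi\min\{1,V\}$ for $t\ge2A$, with $B',\gamma>0$ independent of $D$ and $f_0$. Choose $T_0\ge2A$ with $B'e^{-\gamma T_0}\le1/2$. We have
\[
\ln(f(t,a)/N_D(a))-P_D(f_t)=\ln(v(t-a)/\Pi),
\]
and $|\ln z|\le2|z-1|$ for $z\ge1/2$. This gives \eqref{ergodic}.

\section{Proof of Lemma \ref{key}}\label{appB}
We drop the index $n$ and shift time so that the cycle is $[0,7L]$. The symbol $O(z)$ denotes a quantity of modulus at most $Cz$, where $C$ depends only on the plant, $T$, and $d$. We enlarge $\bar\ell$ finitely many times, beginning with the requirement $L\ge\max\{1,d+T_0\}$. Set
\[
z_j=x_j/L,\quad R=|r|+|z_2|,\quad\xi^+=q^+-D^*,\quad u=q^\sharp-q^+,\quad W^+=w(7L)/L .
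\]
Then $\xi_{n+1}=\xi^+$ and $W_{n+1}\le W^+$. Projection onto $I$ does not increase the distance to a point of $I$, and $b\ge\rho$. Therefore
\begin{equation}\label{basic}
\delta\le R,\qquad|\xi^+|\le|\xi+\sat_\rho(r/b)|\le|\xi|+|r|/\rho,\qquad|u|\le\min\{\rho,|z_5|/\rho\}.
\end{equation}

\emph{Step 1: A rough bound.} Let $\tilde f$ be the undisturbed solution with the same initial profile and the same input as $f$, and let $\tilde w$ be its error. Solutions decrease when the loss rate increases, so $e^{-\nu t}\tilde f_t\le f_t\le e^{\nu t}\tilde f_t$. Thus $|w-\tilde w|\le7L\nu$, and each reading is within $8L\nu$ of the exact reading for $\tilde f$.

By \eqref{growth}, $\tilde w/L$ increases by at most $3K|D-D^*|$ during a hold with input $D$. We apply this and \eqref{basic} to the holds in order. The quantity $\tilde w/L+|D-D^*|$ is $O(E+\nu)$ in slots 1--4, is $O((E+\nu)/\rho)$ in slot 5, and is $O((E+\nu)/\rho^2)$ in slots 6 and 7. This proves \eqref{K0}, both for $w$ and for $\tilde w$.

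\emph{Step 2: Scalar relations.} Let
\[
\varepsilon=e^{-\gamma L/2}\min\{1,E\}+\nu .
\]
For large $\bar\ell$, we have $\varepsilon\le2\rho^5$. Consider a hold with input $D$, and a time $t$ in its closure that is at least $L-d$ after its start. This includes the end of the hold and the times to which its readings refer. By \eqref{ergodic} and Step 1, for large $\bar\ell$,
\[
\|\ln(\tilde f_t/N_D)-P_D(\tilde f_t)\|_\infty=O\big(L\rho^{-2}e^{-\gamma L}\min\{1,E+\nu\}\big)=O(\varepsilon).
\]
At such times it follows that, for every $D'\in I$,
\begin{equation}\label{settled}
\begin{aligned}
\ln\left(\frac1{y^*}\int_0^Ap\tilde f_t\dd a\right)&=P_D(\tilde f_t)+O(\varepsilon),\\
P_{D'}(\tilde f_t)&=P_D(\tilde f_t)+h(D,D')+O(\varepsilon).
\end{aligned}
\end{equation}
Let $X=P_q(f_0)/L$, so that $|X|\le W+O(|\xi|)$. By \eqref{lin} and \eqref{settled}, we have $z_j=X+(j-d/L)\lambda(q)+O(\varepsilon)$ for $j=1,2$. The same reasoning applies to $z_4-z_3$ in the second hold. Hence
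\begin{equation}\label{rates}
r=\lambda(q)+O(\varepsilon),\qquad r'=\lambda(q')+O(\varepsilon),\qquad z_2=X+O(|\xi|+\varepsilon).
\end{equation}
Since $\beta_1|\xi|\le|\lambda(q)|\le\beta_2|\xi|$, this gives
\begin{equation}\label{RR}
R=O(E+\varepsilon)\quad\text{and}\quad|\xi|+|X|=O(R+\varepsilon).
\end{equation}
Next let $Y=P_{q^+}(\tilde f_{5L})/L$ and $X^+=P_{q^+}(\tilde f_{7L})/L$. Again by \eqref{lin} and \eqref{settled},
\begin{align*}
Y&=X+2\lambda(q)+2\lambda(q')+\lambda(q^+)+\frac{h(q,q')+h(q',q^+)}{L}+O(\varepsilon),\\
z_5&=Y-(d/L)\lambda(q^+)+O(\varepsilon),\\
X^+&=Y+\lambda(q^\sharp)+\lambda(q^+)+\frac{h(q^+,q^\sharp)+h(q^\sharp,q^+)}{L}+O(\varepsilon).
\end{align*}
Moreover, $W^+\le|X^+|+O(|\xi^+|+\varepsilon)$ and $\lambda(q^\sharp)=-\beta u+O(u^2+|\xi^+|)$. Using both parts of Lemma \ref{switch}, we conclude that
\begin{align}
z_5&=X+O(|\xi|+\delta+|\xi^+|+\varepsilon),\label{z5}\\
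W^+&\le|z_5-\beta u|+O(u^2+|\xi^+|+\varepsilon).\label{Wp}
\end{align}

\emph{Step 3: The case $\delta\le\varepsilon/\rho$.} Here $b$ may be inaccurate, but all corrections are small. For large $\bar\ell$, we have $\delta\le2\rho^4<\theta\rho^2$, so $R=\delta\le\varepsilon/\rho$. From \eqref{RR}, \eqref{basic}, and \eqref{z5}, we get in turn
\[
|\xi|+|X|=O(\varepsilon/\rho),\quad\xi^+=O(\varepsilon/\rho^2),\quad z_5=O(\varepsilon/\rho^2),\quad u=O(\varepsilon/\rho^3).
\]
Since $u^2\le|u|$, \eqref{Wp} gives $|\xi^+|+W^+=O(\varepsilon/\rho^3)$. As $\varepsilon/\rho^3\le2\rho^2$, this implies \eqref{K1}, \eqref{K2}, and \eqref{K3}.

\emph{Step 4: The case $\delta>\varepsilon/\rho$.} By \eqref{rates},
\[
\frac{r-r'}{q'-q}=-\lambda'(q)+O(\delta+\varepsilon/\delta),\quad\text{where }\delta+\varepsilon/\delta=O(\rho).
\]
For large $\bar\ell$, this quotient lies in $[\beta_1/2,2\beta_2]\subset[\rho,1/\rho]$, so it equals $b$. Let $\eta=|\xi|+\delta+\varepsilon/\delta$. Since $r=-\beta\xi+O(\xi^2+\varepsilon)$, we obtain
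\begin{equation}\label{slope}
b\in[\beta_1/2,2\beta_2],\qquad b=\beta+O(\eta),\qquad r/b=-\xi+O(|\xi|\eta+\varepsilon).
\end{equation}

\emph{Proof of \eqref{K1}.} Suppose that $|\xi|\ge4\beta_2\rho/\beta_1$. Then $\lambda(q)/b$ has the sign of $-\xi$ and modulus at least $2\rho$, and it differs from $r/b$ by $O(\rho^5)$. For large $\bar\ell$, we get $\sat_\rho(r/b)=-\rho\operatorname{sign}\xi$, and so $|\xi^+|\le|\xi|-\rho$. Otherwise $\eta=O(\rho)$, so $r/b=-\xi+O(\rho^2)$. Since $\sat_\rho$ is 1-Lipschitz,
\[
|\xi^+|\le|\xi-\sat_\rho(\xi)|+O(\rho^2)=(|\xi|-\rho)_++O(\rho^2).
\]

\emph{Proof of \eqref{K2}.} By \eqref{K1}, \eqref{z5}, and \eqref{Wp},
\[
|z_5|\le W+O(|\xi|+\rho^2)\quad\text{and}\quad W^+\le|z_5-\beta u|+O(|\xi|+\rho^2).
\]
If $|\xi|\ge\rho$, then $\beta|u|\le\beta\rho=O(|\xi|)$, and \eqref{K2} follows. If $|\xi|<\rho$, then $b=\beta+O(\rho)$ and $\xi^+=O(\rho^2)$. As $D^*$ is interior to $I$, the projection in \eqref{c3} is inactive for large $\bar\ell$, so $u=\sat_\rho(z_5/b)$. Then
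\[
|z_5-\beta u|\le|z_5-bu|+O(\rho^2)=(|z_5|-b\rho)_++O(\rho^2)\le(|z_5|-\beta\rho)_++O(\rho^2),
\]
which gives \eqref{K2}.

\emph{Proof of \eqref{K3}.} Let $E\le\rho^{3/2}$. Since $\varepsilon<\delta\le R$, \eqref{RR} gives $|\xi|+|X|=O(R)$ and $R=O(\rho^{3/2})$. The number $\delta$ equals $R$ or $\theta\rho^2$, so $R\varepsilon/\delta=O(\varepsilon/\rho^2)$. Hence
\[
R\eta=O(R^2+\varepsilon/\rho^2).
\]
Also $r/b=O(R)$, so $\xi^+=O(R)$, and then $z_5=O(R)$ by \eqref{z5}. For large $\bar\ell$, the saturations and projections defining $q^+$ and $q^\sharp$ are therefore inactive. By \eqref{slope},
\[
\xi^+=\xi+r/b=O(R\eta+\varepsilon),\quad u=z_5/b=O(R),\quad z_5-\beta u=(b-\beta)u=O(R\eta).
\]
Now \eqref{Wp} and \eqref{RR} give $|\xi^+|+W^+=O(R^2+\varepsilon/\rho^2)=O(E^2+\varepsilon/\rho^2)$. This implies \eqref{K3} and completes the proof.

\section{Proofs of Claims \ref{cl1} and \ref{cl2}}\label{appC}
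For Claim \ref{cl1}, we use induction over the holds. The modulus of each reading is at most the supremum of $w$ up to the time of the reading. By \eqref{c1}--\eqref{c3},
\[
|q'-q|\le|r|+|x_2|/L,\qquad|q^+-q|\le|r|/\rho,\qquad|q^\sharp-q^+|\le|x_5|/(\rho L).
\]
Suppose that $w$ and all earlier values of $|D-D^*|$ are bounded by a constant multiple of $H$ up to the start of a hold. Then the same is true of $|D-D^*|$ in that hold, with a larger constant, and \eqref{growth} gives such a bound for $w$ up to the end of the hold. The induction starts from $w(0)+|\xi_0|\le H$, and only finitely many holds meet $[0,t_n]$. This proves Claim \ref{cl1}.

For Claim \ref{cl2}, note that \eqref{sched} gives $\ln\ell_n\le\ln\ell_0+n\ln(3/2)$, so $\sum_n\rho_n=\infty$. It also gives $\rho_n/\rho_{n+1}\le1+\ln(3/2)/\ln3<\sqrt2$. While $a_n>c\rho_n$, we have $a_{n+1}\le a_n-c\rho_n/2$. Hence $a_n\le c\rho_n$ at some index that is bounded as stated. Whenever $a_n\le c\rho_n$, we have
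\[
a_{n+1}\le B\rho_n^2\le\min\{2B\rho_{n+1}^2,\ c\rho_{n+1}\}.
\]
Claim \ref{cl2} follows by induction.

\section{Proof of Claim \ref{cl3}}\label{appD}
\emph{Step 1: Decaying modes.} Call $\zeta\in\mathbb C$ a \emph{root} if $\operatorname{Re}\zeta<0$ and $\int_0^AG_{D^*}(a)e^{-\zeta a}\dd a=1$. For $z=\zeta+\alpha\ne0$, this equation is $k_0-z=k_0e^{-Az}$. For large $s$, let
\[
\Omega(s)=\big(k_0^2e^{2As}-(k_0+s)^2\big)^{1/2},
\]
and take $z$ with real part $-s$ and imaginary part $\Omega(s)$. The two sides of the equation then have equal moduli. Their arguments agree when
\[
A\Omega(s)-\arctan\frac{\Omega(s)}{k_0+s}\in2\pi\mathbb Z .
\]
Since $\Omega(s+1)-\Omega(s)\to\infty$, this occurs in every unit interval far enough to the right. Thus there is $\Delta_0>0$ such that each interval of length $\Delta_0$ in $[0,\infty)$ contains $-\operatorname{Re}\zeta$ for some root $\zeta$.

For a root with $\operatorname{Re}\zeta=-s$ and a complex number $\vartheta$ of modulus one, the function $\operatorname{Re}(\vartheta e^{\zeta t})$ lies in $\mathcal V$ and has norm at most $e^{sA}$. It tends to zero, so \eqref{cons} shows that $\Pi$ vanishes on it.

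\emph{Step 2: Duality.} Let $\mathcal V_0$ consist of the $v\in\mathcal V$ that vanish at $\tau_1,\dots,\tau_i$, and let $\Lambda$ be the norm of the functional $\Pi$ on $\mathcal V_0$. It suffices to prove $\Lambda\ge e^{-c_0S_i}$. By the Hahn--Banach theorem, this restriction has an extension to $\mathcal V$ of norm $\Lambda$. The extension differs from $\Pi$ by a functional that vanishes on $\mathcal V_0$, so it has the form $v\mapsto\Pi(v)-\sum_jg_jv(\tau_j)$ with real $g_j$. Testing it on the constant $1$ and on the modes of Step 1 gives
\begin{equation}\label{dual}
\Lambda\ge\Big|1-\sum_jg_j\Big|\quad\text{and}\quad\Lambda\ge e^{A\operatorname{Re}\zeta}\Big|\sum_jg_je^{\zeta\tau_j}\Big|\ \text{ for every root }\zeta .
\end{equation}
Choose $\Gamma>0$ with $2\sum_{l\ge1}e^{-\Gamma Tl}\le1/2$, and set
\[
\Delta=\Delta_0+2\Gamma,\qquad c_0=\Delta+(\Delta A+2)/T .
\]
Since $c_0S_i\ge2$, we are done if $\Lambda\ge1/2$. By \eqref{dual}, we may therefore assume that $i\ge1$ and $\max_j|g_j|\ge1/(2i)$.

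\emph{Step 3: A dominant term.} We use a maximal-term argument of the kind familiar from Dirichlet series. Let $M(s)=\max_j|g_j|e^{-s\tau_j}$, and let the index $j_l$ attain this maximum at $s=l\Delta$, for $l=0,1,\dots$. Multiplying the inequalities that compare $j_l$ and $j_{l+1}$ at $l\Delta$ and at $(l+1)\Delta$ shows that $j_{l+1}\le j_l$.

Let $m$ be the first index with $j_m=j_{m+1}$, and write $J=j_m$. The indices $j_0,\dots,j_m$ are distinct, so $m+1\le i$. Since $M((l+1)\Delta)\ge M(l\Delta)e^{-\Delta\tau_{j_l}}$, their distinctness also gives
\[
M((m+1)\Delta)\ge M(0)e^{-\Delta S_i}\ge\frac{1}{2i}e^{-\Delta S_i}.
\]
By Step 1, there is a root $\zeta$ with $s=-\operatorname{Re}\zeta\in[m\Delta+\Gamma,(m+1)\Delta-\Gamma]$. Use the maximality of $J$ at $m\Delta$ when $j>J$, and at $(m+1)\Delta$ when $j<J$. This gives
\[
|g_j|e^{-s\tau_j}\le|g_J|e^{-s\tau_J}e^{-\Gamma|\tau_j-\tau_J|}\quad\text{for all }j .
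\]
The $\tau_j$ are distinct multiples of $T$, so the choice of $\Gamma$ yields
\[
\Big|\sum_jg_je^{\zeta\tau_j}\Big|\ge\tfrac12|g_J|e^{-s\tau_J}\ge\tfrac12M((m+1)\Delta).
\]
Finally, $s\le i\Delta$, $4i\le e^{2i}$, and $iT\le S_i$. Hence \eqref{dual} gives
\[
\Lambda\ge\frac1{4i}\,e^{-\Delta S_i-i\Delta A}\ge e^{-c_0S_i},
\]
which proves Claim \ref{cl3}.

\end{document}
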